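# The sharp convergence condition of the iterative thresholding algorithm with suboptimal feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive null space tuning with hard thresholding and suboptimal feedback (AdptNST+HT+subOptFB) recovers sparse signals without inverting sub-matrices. Its known guarantee requires a preconditioned restricted isometry constant $\gamma<\sqrt2/4$ and a feedback parameter $\lambda$ that is large in terms of $\gamma$ and the restricted isometry constant $\delta$. We prove that, for every $\lambda\ge1$, the exact condition is
$$\gamma\Big(1+\frac{\delta^2}{4\lambda}\Big)<1 .$$
When it holds, the error decays geometrically to the noise level after a number of iterations proportional to the sparsity. When it fails, there are a matrix and a 2-sparse signal on which the algorithm stalls forever. In particular, $\gamma<4/5$ suffices for all $\lambda\ge1$ and $\delta\le1$, and every $\gamma<1$ is admissible for large $\lambda$. The exact condition is also found for $\lambda\le(1+\delta)/(2+\delta)$. The proof rests on a quadratic Lyapunov function that changes with the selected support.

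## I. Introduction

Compressive sensing seeks an $s$-sparse vector $x\in\mathbb R^N$ from the data
$$y=Ax+e,\tag{1}$$
where $A\in\mathbb R^{M\times N}$ has rank $M<N$ and $e$ is a measurement error. Finding the sparsest solution is NP-hard in general [1], so tractable algorithms are usually analyzed under the restricted isometry property (RIP) [2]. Among the cheapest are iterative hard thresholding (IHT) [3], hard thresholding pursuit [4] and its graded version [5], which enlarges the support at each iteration.

Li, Liu and Mi [6] combined null space tuning (NST) with hard thresholding and a feedback of the discarded entries. Their analysis uses the RIP constant $\delta_n$ and a preconditioned RIP (P-RIP) constant $\gamma_n$. For the least-squares feedback they obtained the condition $\delta_{2s}+\sqrt2\gamma_{3s}<1$. This was weakened to $\delta_{2s}^2+2\gamma_{3s}^2<1$ and extended to growing supports in [7], [8].

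The suboptimal feedback replaces the least-squares problem by one gradient step of length $1/\lambda$. Song, Li and Han [9] analyzed its adaptive form, in which the $k$-th iterate is $k$-sparse. The hypothesis of their main theorem is equivalent to
$$2\sqrt2\,\gamma\Big(1+\frac{(1+\delta)^{3/2}}{\lambda\sqrt{1-\delta}}\Big)<1,\qquad \gamma=\gamma_{2k+s-1},\quad\delta=\delta_{2k+s-1}.\tag{2}$$
Their proof shows that the left side is a contraction factor for the steps with $k\ge s$. We know of no weaker published condition for this algorithm.

More is known when the feedback is removed, because the iteration is then IHT for the preconditioned matrix. With support size $s$, it converges if $\gamma_{2s}<1/2$ [10], [11]. It also converges if $\gamma_{3s}<(\sqrt5-1)/2$, by the theorem of Zhao and Luo [12]; see also Shen and Li [13]. Jain, Tewari and Kar [14] and Liu and Barber [15] showed that IHT tolerates any restricted condition number if the support is a large multiple of $s$. We borrow this use of an oversized support. Their descent arguments do not cover the feedback, since the NST step and the feedback are gradient steps for two different objectives.

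This article replaces (2) by the condition $\gamma(1+\delta^2/(4\lambda))<1$ for all $\lambda\ge1$, with constants of the same order (Theorem 3.3). The guarantee starts once the support size exceeds an explicit multiple of $s$. We then prove that the condition is necessary, boundary included (Theorem 3.6). Two further results follow. The contraction factor in (2) is improved at every step $k\ge s$ (Corollary 3.4). The algorithm also works at every fixed undersampling ratio $M/N$ (Corollary 3.5), whereas (2) forces $M>0.64N$.

We use the following notation. $S$ is a set of exactly $s\ge1$ indices that contains the support of $x$. The vector $u_T$ agrees with $u$ on $T$ and vanishes on the complement $T^c$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We put $A^\dagger=A^*(AA^*)^{-1}$, so that $\mathbb P=I-A^\dagger A$ projects orthogonally onto $\ker A$. Throughout, $t=1/\lambda$.

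## II. Preliminary results

We first write the algorithm in terms of its errors and then estimate its three steps separately.

### A. Problem statements

Starting from $\mu^0=0$, the iteration is
$$\begin{cases}x^k=\mu^{k-1}+A^\dagger(y-A\mu^{k-1}),\\ T_k=\text{the indices of the }n_k\text{ largest entries of }x^k\text{ in modulus},\\ \mu^k=x^k_{T_k}+t\,(A^*Ax^k_{T_k^c})_{T_k},\end{cases}\tag{3}$$
with ties broken arbitrarily. For AdptNST+HT+subOptFB we take
$$n_k=\min\{k,K\}.$$
The first $K$ iterations are exactly those of [9]. The cap $K$ gives a meaning to the limit $k\to\infty$, since $\gamma_n=1$ for $n>M$. The non-adaptive scheme NST+HT+subOptFB has $n_k=K=s$ for all $k$.

Define
$$w^k=x-x^k_{T_k},\qquad p^k=(x-x^k)_{S\cup T_k},\qquad F_Tw=w-t(A^*Aw)_T .$$
Since $Ax^k=y$, we have $Ax^k_{T_k^c}=Aw^k+e$. The three lines of (3) therefore give
$$x-x^k=\mathbb P(x-\mu^{k-1})-A^\dagger e,\tag{4}$$
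$$w^k=p^k+x^k_{S\setminus T_k},\tag{5}$$
$$x-\mu^k=F_{T_k}w^k-t(A^*e)_{T_k}.\tag{6}$$
With $T_0=\emptyset$ and $w^0=x$, identity (6) also holds for $k=0$.

### B. Properties derived from RIP and P-RIP

**Definition 2.1** ([2], [6]). The constants $\delta_n$ and $\gamma_n$ are the least numbers such that every $n$-sparse $u$ satisfies
$$\big|\|Au\|^2-\|u\|^2\big|\le\delta_n\|u\|^2,\qquad \|(AA^*)^{-1/2}Au\|^2\ge(1-\gamma_n)\|u\|^2.$$
As in [9], $\theta_n$ denotes the RIP constant of $(AA^*)^{-1}A$.

The second inequality says that $\|\mathbb Pu\|^2\le\gamma_n\|u\|^2$. Since $\mathbb P$ has trace $N-M$,
$$\gamma_n\ge\gamma_1\ge1-M/N>0.\tag{7}$$

**Lemma 2.2.** *Let $|\Omega|\le n$.*

1. *If $u$ is supported in $\Omega$, then $\|((A^*A-I)u)_\Omega\|\le\delta_n\|u\|$.*
2. *Every $h$ satisfies $\|(\mathbb Ph)_\Omega\|^2\le\gamma_n\langle\mathbb Ph,h\rangle$. If $h$ is $n$-sparse, then $\|(\mathbb Ph)_\Omega\|\le\gamma_n\|h\|$.*
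3. *$\|(A^*e)_\Omega\|\le\sqrt{1+\delta_n}\,\|e\|$ and $\|(A^\dagger e)_\Omega\|\le\sqrt{1+\theta_n}\,\|e\|$.*

**Proof.** Let $I_\Omega$ be the coordinate projection onto $\Omega$. The symmetric matrix $I_\Omega(A^*A-I)I_\Omega$ has norm at most $\delta_n$, which is part 1.

Next, $\|I_\Omega\mathbb P\|^2=\|\mathbb PI_\Omega\|^2\le\gamma_n$. Applying $I_\Omega\mathbb P$ to $\mathbb Ph$ gives $\|(\mathbb Ph)_\Omega\|^2\le\gamma_n\|\mathbb Ph\|^2$. Here $\|\mathbb Ph\|^2=\langle\mathbb Ph,h\rangle$, and this is at most $\gamma_n\|h\|^2$ for $n$-sparse $h$. This is part 2.

Part 3 follows by taking the adjoints of $AI_\Omega$ and $(AA^*)^{-1}AI_\Omega$. ∎

The noise will enter through
$$\varepsilon=\big(\sqrt{1+\theta_{K+s}}+t\sqrt{1+\delta_K}\big)\|e\|.$$
The constant $\phi_k$ in the next lemma is that of Shen and Li [13]. We include the short proof.

**Lemma 2.3.** *For every $k\ge1$, $\|x^k_{S\setminus T_k}\|\le\|p^k\|+\|x\|$. If $n_k\ge s$, then*
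$$\|x^k_{S\setminus T_k}\|\le\sqrt{s/n_k}\,\|p^k_{T_k}\|,\qquad\|w^k\|\le\phi_k\|p^k\|,$$
*where $\phi_k=\frac12\big(\sqrt{s/n_k}+\sqrt{4+s/n_k}\big)\le\frac{1+\sqrt5}2$.*

**Proof.** The first claim follows from $x^k_{S\setminus T_k}=(x-p^k)_{S\setminus T_k}$.

Let $n_k\ge s$ and $j=|S\setminus T_k|$. The case $j=0$ is trivial. Otherwise $T_k\setminus S$ has $n_k-s+j$ elements. On that set $x^k=-p^k$, and each of these entries dominates every entry of $x^k_{S\setminus T_k}$ in modulus. The second claim follows because $j/(n_k-s+j)\le s/n_k$.

By (5),
$$\|w^k\|^2\le\|p^k_{T_k}\|^2+\big(\sqrt{s/n_k}\,\|p^k_{T_k}\|+\|p^k_{S\setminus T_k}\|\big)^2 .$$
The last claim follows because $\phi_k$ is the norm of $\begin{pmatrix}1&0\\ \sqrt{s/n_k}&1\end{pmatrix}$. ∎

**Lemma 2.4.** *Let $\delta_{|S\cup T|}\le\delta\le1$, and let $w$ be supported in $S\cup T$. Then $\|F_Tw\|\le L\|w\|$, where*
$$L=\begin{cases}\sqrt{1+\dfrac{\delta^2}{2\lambda-1}},&\lambda>\lambda_0,\\[2mm] \dfrac{1+\delta}\lambda-1,&0<\lambda\le\lambda_0,\end{cases}\qquad\lambda_0=\frac{1+\delta}{2+\delta}.\tag{8}$$
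*Moreover $1\le L\le1+(1+\delta)/\lambda$, and $L\le\sqrt2$ if $\lambda\ge1$.*

**Proof.** Normalize $\|w\|=1$ and put $c=\|w_T\|$. The map $F_T$ leaves the entries outside $T$ unchanged, so Lemma 2.2 gives
$$\|F_Tw\|^2\le f(c):=(|1-t|c+t\delta)^2+1-c^2.$$
If $\lambda>\lambda_0$, then $t<2$, and the maximum of $f$ over $\mathbb R$ is $1+t\delta^2/(2-t)=L^2$.

If $\lambda\le\lambda_0$, then $t>1$, $f'(0)\ge0$ and $f'(1)=2t(t(1+\delta)-2-\delta)\ge0$. Since $f'$ is affine, $f(c)\le f(1)=L^2$.

The last assertions follow from (8). For the upper bound when $\lambda>\lambda_0$, note that $\delta/(2-t)\le1+\delta$, so $L^2\le1+t(1+\delta)$. ∎

## III. The convergence analysis of AdptNST+HT+subOptFB

For large supports, Section II gives a contraction factor close to $\gamma L$. This is not optimal for $\lambda\ge1$, because the worst cases of the separate estimates cannot recur at every iteration. We therefore measure the error in a different norm.

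### A. The main result

Let $\lambda\ge1$, so that $0<t\le1$. For $w$ supported in $S\cup T$, put $\xi=(A^*A-I)w$ and define
$$V_T(w)=2\|w\|^2+t\sum_{i\in S}(\xi_i^2+w_i\xi_i)+t\sum_{i\in T\setminus S}\Big(\frac34\xi_i^2-w_i^2\Big).\tag{9}$$

**Lemma 3.1.** *If $\lambda\ge1$ and $\delta_{|S\cup T|}\le1$, then $\|w\|^2\le V_T(w)\le4\|w\|^2$. Hence $\sqrt{V_T}$ is a norm on the vectors supported in $S\cup T$.*

**Proof.** Each summand in (9) is at least $-w_i^2$, which gives the lower bound. By Lemma 2.2, $\|\xi_{S\cup T}\|\le\|w\|$. Thus
$$V_T(w)\le2\|w\|^2+\|\xi_{S\cup T}\|^2+\|w\|\|\xi_S\|\le4\|w\|^2.$$
The square root of a positive definite quadratic form is a norm. ∎

The next lemma is the central step. Proving decay by a weighted sum of quadratic constraints is a standard method in control theory; see [16] for its use in optimization. Here the form depends on the support, so that it can absorb arbitrary changes of $T$.

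**Lemma 3.2.** *Let $\lambda\ge1$, let $T,T'$ be any index sets, and put $\Omega=S\cup T\cup T'$. Suppose that $\gamma_{|\Omega|}\le\gamma$ and $\delta_{|\Omega|}\le\delta\le1$. Then every $w$ supported in $S\cup T$ satisfies*
$$V_{T'}\big((\mathbb PF_Tw)_{S\cup T'}\big)\le\rho^2\,V_T(w),\qquad\rho=\gamma\Big(1+\frac{\delta^2}{4\lambda}\Big).$$

**Proof.** Put
$$h=F_Tw,\qquad z=\rho^{-1}(\mathbb Ph)_\Omega,\qquad w'=z_{S\cup T'},$$
and let $\xi=(A^*A-I)w$ and $\xi'=(A^*A-I)w'$. We must show that $V_{T'}(w')\le V_T(w)$.

The vector $h$ is supported in $\Omega$, so part 2 of Lemma 2.2 gives $(1+t\delta^2/4)\|z\|^2\le\langle z,h\rangle$. Part 1 gives $\|\xi'_\Omega\|\le\delta\|w'\|\le\delta\|z\|$. Together these yield
$$t\|\xi'_\Omega\|^2\le4\langle z,h-z\rangle.\tag{10}$$
Part 1 applied to $w'-w$, and the symmetry of $A^*A-I$, give
$$\|(\xi'-\xi)_\Omega\|^2\le\|w'-w\|^2,\qquad\langle w,\xi'\rangle=\langle w',\xi\rangle.\tag{11}$$

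Fix $i\in\Omega$ and abbreviate $a=w_i$, $b=\xi_i$, $a'=w'_i$, $b'=\xi'_i$. Let $v_i$ be the contribution of the index $i$ to $V_T(w)$. Then
$$v_i=\begin{cases}2a^2+t(b^2+ab),&i\in S,\\ 2a^2+t(\frac34b^2-a^2),&i\in T\setminus S,\\ 0,&\text{otherwise},\end{cases}\qquad h_i=\begin{cases}a-t(a+b),&i\in T,\\ a,&i\notin T.\end{cases}$$
Define $v'_i$ in the same way from $a'$, $b'$ and $T'$. Note that $a=0$ outside $S\cup T$. Also, $a'=z_i$ on $S\cup T'$ and $a'=0$ elsewhere. Set
$$D_i=v_i-v_i'-4z_i(h_i-z_i)+t\Big[b'^2+\tfrac12(b'-b)^2-\tfrac12(a'-a)^2+ab'-a'b\Big].$$
By (10) and (11),
$$\sum_{i\in\Omega}D_i\le V_T(w)-V_{T'}(w').$$
It remains to prove that each $D_i$ is nonnegative.

Regard $a,b,b',z_i$ as fixed real numbers, and substitute the formulas for $v_i$, $v_i'$ and $h_i$. Then $D_i$ is an affine function of $t$, so it suffices to check $t=0$ and $t=1$. At $t=0$,
$$D_i=2(a-z_i)^2+2(z_i^2-a'^2)\ge0.$$
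At $t=1$ we have $h_i=-b$ on $T$. Expanding $D_i$ gives the following identities.

| Position of $i$ | Substitutions | $D_i$ at $t=1$ |
|---|---|---|
| $S\cap T$ | $h_i=-b,\ z_i=a'$ | $(a+b+a')^2+\frac12(a'-a-b'+b)^2$ |
| $S\setminus T$ | $h_i=a,\ z_i=a'$ | $(a+b-a')^2+\frac12(a'-a-b'+b)^2$ |
| $(T\cap T')\setminus S$ | $h_i=-b,\ z_i=a'$ | $\frac12(a+a'+b')^2+(a'+b-\frac{b'}2)^2+(a'+\frac b2)^2$ |
| $T\setminus(S\cup T')$ | $h_i=-b,\ a'=0$ | $(2z_i+b)^2+\frac12(a+b')^2+(b'-\frac b2)^2$ |
| $T'\setminus(S\cup T)$ | $h_i=a=0,\ z_i=a'$ | $\frac12(a'+b'-b)^2+(a'-\frac{b'}2)^2+a'^2$ |

These five sets partition $\Omega$, and each expression is nonnegative. ∎

We can now state the convergence guarantee.

**Theorem 3.3.** *Let $1\le s\le K$, $\gamma_{2K+s}\le\gamma<1$ and $\delta_{2K+s}\le\delta\le1$. With $L$ as in (8), put*
$$\rho=\begin{cases}\gamma\Big(1+\dfrac{\delta^2}{4\lambda}\Big),&\lambda\ge1,\\[2mm] \gamma L,&0<\lambda<1,\end{cases}\qquad\rho_k=\rho\Big(1+4\sqrt{\frac s{n_k}}\Big),$$
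*and assume $\rho<1$. Let $y=Ax+e$ with $x$ $s$-sparse. For every $k\ge s$ such that*
$$n_k>\frac{16\rho^2}{(1-\rho)^2}\,s,$$
*we have $\rho_k<1$, and the iterates of AdptNST+HT+subOptFB obey*
$$\|x-\mu^k\|\le\frac{L}{1-\rho_k}\Big(2\rho_k^{\,k-s+1}\|x\|+11\,\varepsilon\Big).\tag{12}$$
*For $k\le K$, it suffices that $\gamma$ and $\delta$ bound the constants of order $2k+s-1$.*

In particular, if $e=0$ and $K>16\rho^2s/(1-\rho)^2$, then $\mu^k\to x$ geometrically.

**Proof.** The condition on $n_k$ is a rearrangement of $\rho_k<1$.

For $u$ supported in $S\cup T_j$, let $\|u\|_{(j)}=\sqrt{V_{T_j}(u)}$ if $\lambda\ge1$, and $\|u\|_{(j)}=\|u\|$ if $\lambda<1$. In both cases $\|u\|\le\|u\|_{(j)}\le2\|u\|$. Put $E_j=\|w^j\|_{(j)}$, so that $E_0\le2\|x\|$.

By (4), (6) and part 3 of Lemma 2.2,
$$p^j=(\mathbb PF_{T_{j-1}}w^{j-1})_{S\cup T_j}+f^j,\qquad\|f^j\|\le\varepsilon,$$
where $f^j$ is supported in $S\cup T_j$. If $\lambda\ge1$, apply Lemma 3.2 to the first term. If $\lambda<1$, apply Lemma 2.4 and part 2 of Lemma 2.2. Either way,
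$$\|p^j\|_{(j)}\le\rho E_{j-1}+2\varepsilon.$$

Let $b_j=1+2\sqrt{s/n_j}$. For $j\ge s$, (5) and Lemma 2.3 give $E_j\le b_j\|p^j\|_{(j)}$. For $j<s$ they give $E_j\le3\|p^j\|_{(j)}+2\|x\|$, and then $b_j\ge3$. Hence, for all $j\ge1$,
$$E_j\le b_j(\rho E_{j-1}+2\varepsilon)+2\|x\|\,\mathbf 1_{\{j<s\}}.\tag{13}$$

Since $\sum_{j\le k}n_j^{-1/2}\le2k\,n_k^{-1/2}$, the mean of $b_1,\dots,b_k$ is at most $\bar b:=1+4\sqrt{s/n_k}\le5$. The $b_j$ are nonincreasing, so the mean of $b_{j+1},\dots,b_k$ is also at most $\bar b$. By the inequality of arithmetic and geometric means,
$$b_{j+1}\cdots b_k\le\bar b^{\,k-j}\qquad(0\le j<k).$$
Iterating (13) and using $\rho\bar b=\rho_k$, we obtain
$$E_k\le2\|x\|\sum_{j=0}^{s-1}\rho_k^{\,k-j}+2\bar b\,\varepsilon\sum_{j=1}^k\rho_k^{\,k-j}\le\frac{2\rho_k^{\,k-s+1}\|x\|+10\varepsilon}{1-\rho_k}.$$
Finally, (6) and Lemma 2.4 give $\|x-\mu^k\|\le LE_k+\varepsilon$, which proves (12).

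The bounds $\gamma$ and $\delta$ were used only on subsets of $S\cup T_{j-1}\cup T_j$ with $j\le k$. For $k\le K$ these have at most $2k+s-1$ elements. ∎

Theorem 3.3 waits for the support to reach a multiple of $s$. Under a stronger hypothesis, still weaker than (2), the lemmas of Section II give a contraction as soon as $n_k\ge s$.

**Corollary 3.4.** *Consider either scheme, with any $\lambda>0$, at a step with $n_k\ge s$. Let $\gamma=\gamma_{n_k+s}$ and $\delta=\delta_{n_k+s}\le1$. Then*
$$\|x-\mu^k\|\le\phi_kL\big(\gamma\|x-\mu^{k-1}\|+\varepsilon\big).$$
*In particular, NST+HT+subOptFB converges geometrically to the noise level if $\gamma_{2s}L<(\sqrt5-1)/2$.*

**Proof.** The vector $x-\mu^{k-1}$ is $(n_k+s)$-sparse. By (4) and Lemma 2.2,
$$\|p^k\|\le\gamma\|x-\mu^{k-1}\|+\sqrt{1+\theta_{K+s}}\,\|e\|.$$
Now apply Lemma 2.3, identity (6) and Lemma 2.4, and use $\phi_kL\ge1$. ∎

Since $\phi_k\le(1+\sqrt5)/2$ and $L\le1+(1+\delta)/\lambda$, the factor $\phi_kL\gamma$ is less than $0.58$ times the factor in (2).

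The next consequence of Theorem 3.3 needs no P-RIP hypothesis.

**Corollary 3.5.** *Let $\delta_{2K+s}\le\delta<1$ and $\alpha=(1-\delta)/\|A\|^2$. If $\lambda\ge\max\{1,\delta^2/(2\alpha)\}$ and $n_k\ge256s/\alpha^2$, then (12) holds with $\rho_k\le1-\alpha/4$.*

**Proof.** Since $\|(AA^*)^{-1/2}Au\|\ge\|Au\|/\|A\|$, we may take $\gamma=1-\alpha$. Then
$$\rho_k\le(1-\alpha)(1+\alpha/2)(1+\alpha/4)\le1-\alpha/4.\qquad∎$$

For example, fix $\tau\in(0,1)$, let $\tau N\le M<N$, and let $A$ have independent $\mathcal N(0,1/M)$ entries. We use two standard facts [17, Ch. 9], in which $c$ and $C$ are absolute constants:

- $\|A\|\le2+\tau^{-1/2}$ with probability at least $1-\exp(-M/2)$.
- If $M\ge C\delta^{-2}n(1+\ln(N/n))$, then $\delta_n\le\delta$ with probability at least $1-2\exp(-c\delta^2M)$.

Take $\delta=1/(2+\tau^{-1/2})$. On these events $\alpha\ge2\delta^2/3$, so every $\lambda\ge1$ is admissible. Hence there are $c_1,c_2>0$, depending only on $\tau$, with the following property. With probability exponentially close to one, the algorithm with $K=\lfloor c_1M\rfloor$ stably recovers all signals of sparsity $s\le c_2M$.

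By (7), condition (2) cannot hold for any matrix with $M/N\le0.64$. This excludes the ratio $M/N=0.5$ used in most of the experiments of [9].

### B. Sharpness of the condition

**Theorem 3.6.** *Let $\lambda>0$, $0<\gamma<1$ and $0<\delta\le1$. Suppose that $\gamma\omega\ge1$, where*
$$\omega=\max\Big\{1+\frac{\delta^2}{4\lambda},\ \frac{1+\delta}\lambda-1\Big\}.$$
*For any positive integers $K$ and $n$, there are a matrix $A$ of full row rank, with $\gamma_n<1/\omega\le\gamma$ and $\delta_n\le\delta$, and a nonzero 2-sparse vector $x$ with the following property. For $y=Ax$ and any rule for breaking ties, AdptNST+HT+subOptFB satisfies*
$$\|x-\mu^k\|\ge0.99\,\|x\|\qquad(1\le k\le K).$$
*If $\lambda\ge1$, this holds for all $k\ge1$.*

**Proof.** We build a matrix with a one-dimensional kernel, so that the iteration reduces to a scalar recursion. Note that $\omega>1$. Choose a unit vector $u\in\mathbb R^2$, a symmetric orthogonal matrix $R$ and a vector $\bar x\in\mathbb R^2$ as follows.

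(a) If $\omega=1+t\delta^2/4$, which is always so for $\lambda\ge1$, put $c=\delta/2$, $d=\sqrt{1-c^2}$ and
$$u=(c,d),\qquad R=-\begin{pmatrix}c&d\\ d&-c\end{pmatrix},\qquad\bar x=((1+t)c,\ d).$$
Then $Ru=(-1,0)$.

(b) Otherwise put $u=(1,0)$, $R=I$ and $\bar x=(\omega,0)$.

In both cases $\langle u,\bar x\rangle=\omega$.

*The matrix.* Let $\ell$ be a large integer and $N=\ell+2$. Define $\eta>0$ by
$$1+\ell\eta^2=\omega\big(1+(n+1)\eta^2\big).$$
As $\ell\to\infty$, we have $\eta\to0$ and $\ell\eta^2\to\omega-1>0$. In particular $1/(\ell\eta)=O(\eta)$. All implied constants below depend only on $\delta,\lambda,K,n$.

Let $\mathbf 1\in\mathbb R^\ell$ be the all-ones vector, and put
$$\nu=(u,\eta\mathbf 1),\qquad B=I+(\delta-\eta^{3/2})R.$$
For large $\ell$, the matrix $B$ is positive definite. For $(a,b)\in\mathbb R^2\times\mathbb R^\ell$, set $m=\langle b,\mathbf 1\rangle/(\ell\eta)$ and
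$$q(a,b)=\langle a-mu,B(a-mu)\rangle+\|b-m\eta\mathbf 1\|^2.$$
This quadratic form is nonnegative and vanishes exactly on $\mathbb R\nu$. Hence $q(a,b)=\|A(a,b)\|^2$ for an $(N-1)\times N$ matrix $A$ of full row rank, and $\mathbb P=\nu\nu^*/\|\nu\|^2$. Differentiating $q$ gives
$$A^*A(a,b)=\Big(B(a-mu),\ \ b-m\eta\mathbf 1-\frac{\langle u,B(a-mu)\rangle}{\ell\eta}\mathbf 1\Big).\tag{14}$$

*The constants.* We have
$$\gamma_n=\max_{|\Omega|\le n}\frac{\|\nu_\Omega\|^2}{\|\nu\|^2}\le\frac{1+n\eta^2}{1+\ell\eta^2}<\frac1\omega.$$
If $b$ is $n$-sparse, then $|m|=O(\eta)\|b\|$. Also $\|b-m\eta\mathbf 1\|^2=\|b\|^2-\ell\eta^2m^2$. Therefore
$$\begin{aligned}\big|q(a,b)-\|a\|^2-\|b\|^2\big|&\le(\delta-\eta^{3/2})\|a\|^2+O(\eta)\|a\|\|b\|+O(\eta^2)\|b\|^2\\&\le\delta\|a\|^2+O(\eta^{1/2})\|b\|^2.\end{aligned}$$
Thus $\delta_n\le\delta$ for large $\ell$.

*The iterates.* Let $x=(\bar x,0)$. By (4),
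$$x^k=x-\sigma_k\nu,\qquad\sigma_k=\frac{\langle\nu,x-\mu^{k-1}\rangle}{\|\nu\|^2}.$$
Since $\|\nu\|^2=\omega+O(\eta^2)$, we have $\sigma_1=1+O(\eta^2)$.

In case (a), we show by induction that $|\sigma_k-1|\le\eta/2$ for all $k$, provided $\ell$ is large. Assume this for $\sigma=\sigma_k$. Then
$$x^k=\big((1+t-\sigma)c,\ (1-\sigma)d,\ -\sigma\eta\mathbf 1\big).$$
The first entry is the largest in modulus, and the second is strictly the smallest. So $T_k=\{1\}\cup J$, where $J$ consists of fewer than $K$ of the last $\ell$ indices. It follows that $w^k=(\sigma c,d,\sigma\eta\mathbf 1_J)$, and for this vector $m=O(\eta^2)$.

The first entry of $(I+\delta R)u$ is $c-\delta=-c$. Hence (6) and (14) give
$$(x-\mu^k)_1=(1+t)c+\beta c(\sigma-1)+O(\eta^{3/2}),\qquad\beta=1-t(1+\delta R_{11}).$$
The second entry of $x-\mu^k$ is $d$, its entries on $J$ are $O(\eta)$, and the others vanish. Thus $\|\mu^k\|=O(\eta)$ and
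$$\sigma_{k+1}-1=\frac{\beta c^2}{\omega}(\sigma_k-1)+O(\eta^{3/2}).$$
Now $-\omega\le1-t(1+\delta)\le\beta\le1$ and $c^2\le1/4$. So
$$|\sigma_{k+1}-1|\le\eta/8+O(\eta^{3/2})\le\eta/2.$$
The implied constants do not depend on $k$. The induction therefore closes, and $\|\mu^k\|=O(\eta)$ uniformly in $k$.

In case (b), let $k\le K$ and suppose that $\sigma_k=(-1)^{k-1}+o(1)$ as $\ell\to\infty$. Then $x^k=(\omega-\sigma_k,0,-\sigma_k\eta\mathbf 1)$. Since $\omega>1$, we again have $T_k=\{1\}\cup J$, and $w^k=(\sigma_k,0,\sigma_k\eta\mathbf 1_J)$. Because $1-t(1+\delta)=-\omega$, (6) and (14) give
$$x-\mu^k=-\sigma_kx+o(1),\qquad\sigma_{k+1}=-\sigma_k+o(1).$$
By induction, $\|x-\mu^k\|=\|x\|+o(1)$ for all $k\le K$.

Taking $\ell$ large completes the proof in both cases. ∎

Call $(\gamma,\delta,\lambda)$ *convergent* if, for each $s$, there are $C$, $k_0$ and $r<1$, depending only on $s,\gamma,\delta,\lambda$, with the following property. Whenever $\gamma_{2K+s}\le\gamma$, $\delta_{2K+s}\le\delta$ and $k_0\le k\le K$, every $s$-sparse $x$ satisfies $\|x-\mu^k\|\le Cr^k\|x\|$ in the noiseless case.

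**Corollary 3.7.** *Let $0<\gamma<1$ and $0<\delta\le1$.*

1. *For $\lambda\ge1$, the triple is convergent if and only if $\gamma<\dfrac{4\lambda}{4\lambda+\delta^2}$.*
2. *For $0<\lambda\le\lambda_0$, it is convergent if and only if $\gamma<\dfrac{\lambda}{1+\delta-\lambda}$.*

**Proof.** By Theorems 3.3 and 3.6, it suffices to check that $\rho=\gamma\omega$. This is clear for $\lambda\ge1$. For $\lambda\le\lambda_0$,
$$t(1+\delta-\delta^2/4)\ge2+\delta-\delta^2/2\ge2,$$
so $\omega=t(1+\delta)-1=L$. ∎

In these two ranges, the matrices of Theorem 3.6 satisfy $\rho<1$ when $\gamma$ is taken to be their actual constant $\gamma_n$, and $K$ is arbitrary. So the waiting time in Theorem 3.3 must grow without bound as $\rho\to1$, even for $s=2$.

### C. Computational complexity

The algorithm is unchanged, so an iteration costs $\mathcal O(MN)$ once $A^\dagger$ is stored. If $n_k\ge64s/(1-\rho)^2$, then $\rho_k\le(1+\rho)/2$. Let $\lambda\ge1$ and $e=0$, and let $K$ be at least this large. By (12), a relative error $\zeta\in(0,1)$ is reached after
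$$\mathcal O\Big(\frac s{(1-\rho)^2}+\frac{\ln(1/\zeta)}{1-\rho}\Big)$$
iterations.

## IV. Numerical comparison of the conditions

The table gives the supremum of the admissible values of $\gamma$ under each condition. The entries are evaluations of the formulas, not simulations. The third column concerns the more expensive least-squares feedback and is included for reference.

| $\delta$ | $\lambda$ | Least-squares feedback [7], [8] | Condition (2), from [9] | Exact value (Corollary 3.7) |
|---|---|---|---|---|
| 0.25 | 1 | 0.685 | 0.135 | 0.985 |
| 0.25 | 4 | 0.685 | 0.252 | 0.996 |
| 0.5 | 1 | 0.612 | 0.098 | 0.941 |
| 0.5 | 4 | 0.612 | 0.214 | 0.985 |
| 0.9 | 1 | 0.308 | 0.038 | 0.832 |
| 0.9 | 4 | 0.308 | 0.115 | 0.952 |

The earlier conditions give a contraction from $k=s$ onward, while values of $\gamma$ near the last column need a support much larger than $s$. For a comparison at $k=s$, Corollary 3.4 with $\delta=0.5$ and $\lambda=1$ admits $\gamma<0.55$, against $0.098$ under (2).

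## V. Conclusion

For $\lambda\ge1$, AdptNST+HT+subOptFB converges on all matrices with constants $\gamma$ and $\delta$ exactly when $\gamma(1+\delta^2/(4\lambda))<1$. The convergence is geometric and stable under noise. At the boundary, the feedback can cancel the progress of the null space tuning step. For $\lambda\le(1+\delta)/(2+\delta)$ the exact condition is $\gamma((1+\delta)/\lambda-1)<1$, and the obstruction is an oscillation.

Two questions remain open. For $(1+\delta)/(2+\delta)<\lambda<1$, the sufficient condition $\gamma L<1$ and the necessary condition $\gamma\omega<1$ do not match. We also do not know whether the order $s/(1-\rho)^2$ of the waiting time is optimal.

## References

[1] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, no. 2, pp. 227–234, 1995.

[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

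[3] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, pp. 265–274, 2009.

[4] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, pp. 2543–2563, 2011.

[5] J.-L. Bouchot, S. Foucart and P. Hitczenko, "Hard thresholding pursuit algorithms: Number of iterations," *Appl. Comput. Harmon. Anal.*, vol. 41, no. 2, pp. 412–435, 2016.

[6] S. Li, Y. Liu and T. Mi, "Fast thresholding algorithms with feedbacks for sparse signal recovery," *Appl. Comput. Harmon. Anal.*, vol. 37, no. 1, pp. 69–88, 2014.

[7] N. Han, S. Li, Z. Song and H. Wang, "The finite steps of convergence of the fast thresholding algorithms with feedbacks," arXiv:1711.02359.

[8] N. Han, S. Li and Z. Song, "Efficient iterative thresholding algorithms with functional feedbacks and convergence analysis," arXiv:2005.06693.

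[9] Z. Song, S. Li and N. Han, "The convergence guarantee of the iterative thresholding algorithm with suboptimal feedbacks for large systems," arXiv:1711.02377.

[10] K. Qiu and A. Dogandžić, "ECME thresholding methods for sparse signal reconstruction," arXiv:1004.4880.

[11] R. Hesse, D. R. Luke and P. Neumann, "Alternating projections and Douglas–Rachford for sparse affine feasibility," arXiv:1307.2009.

[12] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451.

[13] J. Shen and P. Li, "A tight bound of hard thresholding," arXiv:1605.01656.

[14] P. Jain, A. Tewari and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Advances in Neural Information Processing Systems 27*, 2014.

[15] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841.

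[16] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
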